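# The optimal basis size of spectral learning for high-dimensional potential wells

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral learning computes eigenvalues of Schrödinger operators in a basis of Hermite functions composed with a normalizing flow. This paper determines how large that basis has to be for a class of anharmonic wells in arbitrary dimension $d$. The potentials are strongly convex up to a Lipschitz term, and their derivatives of orders $1,\dots,s$ are Lipschitz in the Hilbert–Schmidt norm, with constants independent of $d$.

For each such potential, a single bi-Lipschitz flow gives the lowest $K>d$ levels to relative accuracy $\varepsilon$ with at most $K^{C\varepsilon^{-1/(s+3)}}$ basis functions. The same flow serves all $K$ and $\varepsilon$, and $C$ does not depend on $d$. Two lower bounds hold for arbitrary downward closed index sets. Affine coordinates can require $2^{cd}$ functions for the ground state alone. For $s\ge6$, no choice of flow improves the order $\varepsilon^{-1/(s+3)}$ of the exponent in the worst case. The bounds count basis functions, not network parameters.

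## 1 Introduction

The vibrational spectrum of a polyatomic molecule consists of many eigenvalues of a Schrödinger operator in many variables. In a product basis the errors made in the individual modes accumulate, and the required number of functions grows exponentially with the number $d$ of modes. *Spectral learning*, developed by Saleh [1] from a proposal in [2], composes the basis with an optimized invertible change of coordinates. For small molecules this improves the accuracy by several orders of magnitude, and a flow trained with a small basis remains effective with a larger one [3].

The existing analysis does not say whether the exponential growth survives. The estimates in [1] have dimension-dependent constants, and the eigenvalue estimate assumes a compact Hamiltonian. The later theory in [4] is one-dimensional. Section 4.4 of [1] leaves open both the size of the possible gain and the effect on the scaling with $d$. I address these problems through three questions, for the potentials of Definition 2.1.

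First, *can a flow make the basis size polynomial in the number of wanted levels, uniformly in the dimension?* It can. With one explicit flow and truncation at polyad number $n$, a level in polyad $r$ has relative error at most $C(r/n)^{s+3}$ once $n\ge Cr$ (Theorem 3.1).

Second, *is a nonlinear flow necessary?* It is. Even for uncoupled anharmonic oscillators, all affine coordinates, including normal coordinates, need exponentially large downward closed index sets (Theorem 4.1).

Third, *can a more expressive flow do better?* For $s\ge6$ it cannot improve the order of the worst-case exponent (Theorem 5.1). This lower bound places no restriction on the size or the Lipschitz constants of the flow.

The flow used here is the heat-flow map of Kim and Milman [5] for the ground-state density. Transporting a squared target function to a Gaussian appears in [4] for $d=1$. Dimension-free Lipschitz bounds for the heat-flow map are known [5–7], and Milman [8] showed that Lipschitz transport compares eigenvalues up to constant factors. Stéphanovitch [9] derived Hölder regularity of the map from that of the density. The sharp rate requires more: dimension-free Hilbert–Schmidt bounds on high derivatives, with the map three derivatives smoother than the potential in a Zygmund sense. These are obtained in Section 3 from a path integral. The lower bound uses a family of integrals that no flow can change.

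Proofs of the technical lemmas are collected in the supplementary material.

## 2 Formal setting and notation

For a tensor, $|\cdot|$ denotes the Hilbert–Schmidt norm. For $F:\mathbb R^d\to\mathbb R^d$ set
$$[F]_k=\sup_{x,\ |e|=1}|D^k(e\cdot F)(x)|.$$
The same notation is used for tensor fields with one distinguished output index. Contracting the output index of $D^kF$ with an index of a tensor $\xi$ gives a tensor of norm at most $[F]_k|\xi|$. All terms produced by the chain and product rules in Section 3 are built by such contractions, so these rules introduce no factor of $d$.

**Definition 2.1 (Admissible potentials).** Fix an integer $s\ge1$ and $\kappa\ge4$. The class $\mathcal V_d$ consists of the potentials $V=V_0+V_1$ on $\mathbb R^d$, with $V_0,V_1$ smooth, such that
$$D^2V_0\ge\kappa^{-1},\qquad|\nabla V_1|\le\kappa,\qquad[\nabla V]_k\le\kappa\quad(1\le k\le s).$$

The last condition says that $D^kV$ is $\kappa$-Lipschitz. Throughout, $p=s+3$, and $c,C$ denote positive constants that depend only on $s$ and $\kappa$.

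> **Example 2.1.** [Force fields] Let $V$ be a sum of terms that each involve boundedly many coordinates, with each coordinate in boundedly many terms. If the terms have bounded derivatives of orders $2,\dots,s+1$, the last condition holds uniformly in $d$. No term needs to be small. The part $V_1$ allows, for instance, double wells in a bounded number of coordinates.

Let $E_0<E_1\le\dots$ be the eigenvalues of $H=-\Delta+V$, and let $\psi_0>0$ be the normalized ground state. Write $\mu=\psi_0^2\,dx=e^{-W}dx$. Division by $\psi_0$ transforms $H-E_0$ into
$$L=-\Delta+\nabla W\cdot\nabla\quad\text{on }L^2(\mu),$$
with quadratic form $\|\nabla u\|_\mu^2$ and eigenvalues $\lambda_k=E_k-E_0$. Set $P_t=e^{-tL}$.

Let $\gamma$ denote the standard Gaussian measure and its density, and let $\mathfrak h_\alpha$, $\alpha\in\mathbb N_{\ge0}^d$, be the orthonormal Hermite polynomials. The *polyad number* of $\alpha$ is $\sum_i\alpha_i$. Let $r_0\le r_1\le\dots$ list these numbers with multiplicity, so that $r_0=0$ and $r_1=\dots=r_d=1$. The projection in $L^2(\gamma)$ onto polynomials of degree at most $n$ is $\Pi_n$.

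A *flow* is a $C^1$ diffeomorphism $h$ of $\mathbb R^d$. As in [1], it turns the Hermite functions $\varphi_\alpha=\mathfrak h_\alpha\sqrt\gamma$ into the orthonormal basis
$$\varphi_\alpha^h=(\varphi_\alpha\circ h)\,|\det Dh|^{1/2}.$$
Index sets $\Lambda$ are always finite and downward closed. This includes weighted polyads, direct products and hyperbolic crosses. If the functions $\varphi_\alpha^h$, $\alpha\in\Lambda$, have finite energy, $\tilde E_k\ge E_k$ denote the Rayleigh–Ritz values in their span.

**Definition 2.2 (Exponent of spectral learning).** A pair $(h,\Lambda)$ *resolves $K$ levels to accuracy $\varepsilon$* if
$$\tilde E_k-E_k\le\varepsilon\,(1+E_k-E_0)\qquad(0\le k<K).$$
Let $N(V,K,\varepsilon)$ be the least $|\Lambda|$ over all such pairs, and set
$$\beta(\varepsilon)=\sup\Big\{\frac{\log N(V,K,\varepsilon)}{\log K}\ :\ d\ge1,\ V\in\mathcal V_d,\ K>d\Big\}.$$

**Theorem 2.1 (Main result).** *For $0<\varepsilon\le1$ one has $\beta(\varepsilon)\le C\varepsilon^{-1/(s+3)}$. If $s\ge6$, then*
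$$c\,\varepsilon^{-1/(s+3)}\le\beta(\varepsilon)\le C\varepsilon^{-1/(s+3)}.$$
*If only affine flows are allowed, the exponent is infinite for all small $\varepsilon$.*

This follows from Theorems 3.1, 4.1 and 5.1, together with the trivial bound $\beta\ge1$. Their proofs use two lemmas. In the first, all potentials are smooth and grow quadratically.

**Lemma 2.1 (Ground states).** *Let $\omega>0$.*

*(i) If $D^2V\ge\omega^2/2$, then $D^2W\ge\omega$* [10, Theorem 6.1].

*(ii) If $D^2W\ge\omega$ and $\tilde V-V$ is $M$-Lipschitz, then the ground-state density $e^{-\tilde W}$ of $\tilde V$ satisfies $\operatorname{Lip}(\tilde W-W)\le2M/\omega$.*

**Lemma 2.2 (Cumulants).** *Let $\nu\propto e^{-A_0-A_1}$ be a probability density on a Euclidean space, with $D^2A_0\ge\omega>0$ and $A_1$ $M$-Lipschitz. Then $\nu$ satisfies a Poincaré inequality with constant $C_P=\omega^{-1}\exp(M^2/\omega+4M/\sqrt\omega)$. For $f\in L^2(\nu)$ and tensor-valued Lipschitz maps $F_1,\dots,F_j$, $j\ge1$, the joint cumulant satisfies*
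$$|\operatorname{cum}(f,F_1,\dots,F_j)|\le j!\,C_P^{j/2}\operatorname{Var}(f)^{1/2}\prod_i\operatorname{Lip}(F_i).$$

The Poincaré inequality follows from [7, Theorem 1.4]. The cumulant bound rests on a variance estimate for Appell polynomials, of the kind used in [11].

## 3 Dimension-free convergence *via* one flow

**Theorem 3.1.** *For every $V\in\mathcal V_d$ there is a flow $h$ with the following properties.*

*(i) It is a composition of at most $C$ residual blocks $\mathrm{id}+F$ with $\operatorname{Lip}(F)\le1/2$.*

*(ii) For the truncation at polyad number $n$ one has $\tilde E_0=E_0$. For all $k\ge1$ and $n\ge Cr_k$,*
$$\tilde E_k-E_k\le C\,(E_k-E_0)\,(r_k/n)^{s+3}.$$

*(iii) For all $K>d$ and $0<\varepsilon\le1$, it resolves $K$ levels to accuracy $\varepsilon$ with at most $K^{C\varepsilon^{-1/(s+3)}}$ functions.*

### 3.1 The velocity field

Let $X\sim\mu$ and $G\sim\gamma$ be independent. For $\theta\in[0,\pi/2]$ set $a=\cos\theta$, $\sigma=\sin\theta$ and
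$$Y=aX+\sigma G,\qquad Z=\partial_\theta Y=-\sigma X+aG,\qquad v_\theta(y)=\mathbb E[Z\mid Y=y].$$
The law of $Y$ moves from $\mu$ to $\gamma$ and solves the continuity equation with velocity $v_\theta$. The map $h$ will be the flow of this field. The main step is the following estimate, for $v_\theta$ and for $P_t$.

**Proposition 3.1.** *(i) For $\theta>0$ and $1\le k<p$ one has $[v_\theta]_k\le C$. Moreover, $D^pv_\theta=\sum_\tau\Phi_{\theta,\tau}$, summed over $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\tau\ge\sigma$, where*
$$[\Phi_{\theta,\tau}]_q\le C\tau^{-q}\qquad(q=0,1,2).$$

*(ii) Let $g\in C_c^\infty$, $0<\tau_0\le1$ and $u=P_{\tau_0^2}g$. For $1\le k\le p$ one has $\|D^ku\|_\mu\le C\tau_0^{1-k}\|\nabla g\|_\mu$. Moreover, $D^pu=\sum_\tau\Psi_\tau$, summed over $\tau\in\{\tau_0,\tau_0/2,\dots\}$, where*
$$\|D^q\Psi_\tau\|_\mu\le C\tau_0^{-p}\tau^{1-q}\|\nabla g\|_\mu\qquad(q=0,1,2).$$

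*Proof.* **Step 1: a path integral.** Extend $X=X_0$ to the stationary diffusion $(X_t)_{|t|\le1}$ with semigroup $P_t$, independent of $G$. Let $\mathbb P$ be the law of a two-sided Brownian motion $B$ with generator $\Delta$ and $B_0=0$. By the Feynman–Kac formula, conditionally on $Y=y$ one has
$$X_t=ay-\sigma Z+B_t,\qquad G=\sigma y+aZ,$$
where $(Z,B)$ has a law proportional to
$$\exp\Big(-\frac{|G|^2}2-\int_{-1}^1V(X_t)\,dt-\frac{W(X_{-1})+W(X_1)}2\Big)\,dZ\,\mathbb P(dB).\tag{3.1}$$
Write $\mathbb E_y$ for its expectation. Both parts concern $\mathbb E_yf$. In (i), take $f=e\cdot Z$ with $|e|=1$, and set $\tau_0=1$. In (ii), take $\theta=0$ and $f=g(X_{\tau_0^2})$.

Use the squared norm $|Z|^2+\|B\|^2$, where $\|B\|^2=\frac12\int|\dot B|^2$. Since $|B_t|^2\le2|t|\,\|B\|^2$,
$$\operatorname{Lip}\big(D^jV(X_t)\big)\le C\bar\tau(t)\quad(1\le j\le s),\qquad\bar\tau(t):=\max(\sigma,\sqrt{|t|}).\tag{3.2}$$
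By Lemma 2.1, $W$ is convex up to a $C$-Lipschitz term. Hence the action in (3.1), including the Gaussian weight of $B$, is a $C$-Lipschitz function plus a function with Hessian at least
$$a^2|Z|^2+\|B\|^2+\kappa^{-1}\int_{-1}^1|B_t-\sigma Z|^2dt\ \ge\ c\,(|Z|^2+\|B\|^2).$$
So Lemma 2.2 holds with $C_P\le C$ when $B$ is replaced by a partial sum of its Lévy–Ciesielski series. All variables below are continuous functions of $(Z,B)$ of polynomial growth in the uniform norm. The bound therefore passes to (3.1) by dominated convergence.

**Step 2: differentiation at scale $\tau$.** This is a Bismut-type integration by parts [12]. Let $\sigma\le\tau\le\tau_0$ and $\tau>0$. For a vector $e'$, move $(y,Z,B)$ with velocity $(e',ze',be')$, where
$$z=0,\ \ b(t)=-a\min(|t|/\tau^2,1)\quad\text{if }\tau>\sigma;\qquad z=a/\sigma,\ \ b=0\quad\text{if }\tau=\sigma.$$
Then $X_t$ has velocity $w(t)e'$ with $w=a-\sigma z+b$. In both cases
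$$|w|\le1,\qquad w(t)=0\ \text{ whenever }\bar\tau(t)\ge\tau.$$
In particular $X_{\pm1}$ do not move, so $W$ is never differentiated.

The Cameron–Martin formula gives $\partial_{e'}\mathbb E_yF=\mathbb E_y\dot F-\operatorname{Cov}_y(F,e'\cdot S)$. Here the dot is the derivative along the motion, and
$$S=S_\tau+\int_{-1}^1w(t)\nabla V(X_t)\,dt,\qquad S_\tau=(\sigma+az)G+\tfrac12\int b'\,dB.$$
The variable $S_\tau$ is affine in $(y,Z,B)$, and $\operatorname{Lip}(S_\tau)\le C/\tau$. For cumulants the formula reads
$$\partial_{e'}\operatorname{cum}(F_0,\dots,F_j)=\sum_i\operatorname{cum}(F_0,\dots,\dot F_i,\dots,F_j)-\operatorname{cum}(F_0,\dots,F_j,e'\cdot S).\tag{3.3}$$

**Step 3: the expansion.** A *term of order $k$* is a cumulant of $f$ with some *potential factors* $D^{j_i}V(X_{t_i})$, $1\le j_i\le s$, and some *linear factors* $S_\tau$. The sum of the $j_i$ and the number of linear factors is $k$. A potential factor is *saturated* if $j_i=s$. Differentiate each term by (3.3) at the scale
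$$\tau_*=\min\big(\{\tau_0\}\cup\{\bar\tau(t_i):j_i=s\}\big).$$

At this scale the saturated factors do not move. Linear factors have constant velocity, and constants drop out of cumulants of two or more variables. The variable $f$ does not move in (ii). In (i) its velocity is constant, and zero in the first differentiation.

Thus each differentiation raises an unsaturated $j_i$, inserts $S_{\tau_*}$, or inserts $\nabla V(X_t)$ integrated over a new time. It follows that $D^k\mathbb E_yf$ is a sum of at most $C$ integrals, over the times $t_i\in[-1,1]$, of terms of order $k$. The coefficients are bounded and independent of $y$. The bounds below justify differentiation under these integrals, uniformly in $y$ in case (i) and in $L^2(\mu)$ in case (ii).

**Step 4: Lipschitz constants.** Let $k\le p+2$. For $k>p$, let $\tau_*$ now denote the scale of the term of order $p$ from which the given term descends. Let $\mathcal L$ be the product of the Lipschitz constants of all factors other than $f$. I claim that
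$$\mathcal L\le\begin{cases}C\tau_0^{-k}&\text{if }\tau_*=\tau_0,\\ C\tau_*^{s+1-k}&\text{if }\tau_*<\tau_0,\\ C\tau_*^{s+2-k}&\text{if }\tau_*<\tau_0\text{ and there are at least two potential factors.}\end{cases}\tag{3.4}$$

Scales do not increase during the differentiation. So each linear factor has Lipschitz constant at most $C/\tau_*$, with one possible exception. The factor inserted in step $p+2$ may have a smaller scale $\bar\tau(t_i)$, if the $i$th potential factor became saturated in step $p+1$. By (3.2), the product of these two Lipschitz constants is at most $C$.

If $\tau_*<\tau_0$, the saturated factor that defines $\tau_*$ contributes $C\tau_*$. There are then at most $k-s$ linear factors, and at most $k-s-1$ if a second potential factor is present. This proves (3.4).

Group the terms into dyadic classes $\tau/2<\tau_*\le\tau$. Classes with $\tau<\sigma$ are empty. If $\tau_*<\tau_0$, some $|t_i|$ is at most $\tau^2$. Such terms of a class therefore occupy a set of times of measure at most $C\tau^2$.

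**Step 5: part (i).** Here $\operatorname{Var}_yf\le C$. By Lemma 2.2 and (3.4), the class $\tau$ contributes at most $C\tau^2\tau^{s+1-k}=C\tau^{p-k}$. This is summable for $k<p$. Let $\Phi_{\theta,\tau}$ be the contribution at order $p$. The cases $k=p,p+1,p+2$ give its bounds.

**Step 6: part (ii).** For $0\le t\le\tau_0^2$ and $g_t=P_{\tau_0^2-t}g$, the spectral theorem gives
$$\int\operatorname{Var}_y\big(g_t(X_t)\big)\,d\mu(y)=\|g_t\|_\mu^2-\|P_tg_t\|_\mu^2\le2t\|\nabla g\|_\mu^2.\tag{3.5}$$
Take $t=\tau_0^2$. Terms with $\tau_*=\tau_0$ then have norm at most $C\tau_0^{1-k}\|\nabla g\|_\mu$. The same holds for $k\le s$, where all linear factors have scale $\tau_0$.

Every other term has norm at most $C\tau_*^{s+2-k}\|\nabla g\|_\mu$. If it has two or more potential factors, this follows from (3.4). Otherwise it has $k-s\ge1$ linear factors, and I denote the largest of their scales by $\tau'$. All factors except $f$ depend only on the path at times $|t|\le\tau'^2$. By the Markov property, $f$ may be replaced by $g_t(X_t)$ with $t=\tau'^2$. The factor $\tau'$ from (3.5) cancels $\operatorname{Lip}(S_{\tau'})$, which leaves $C\tau_*\,\tau_*^{-(k-s-1)}$.

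These other terms contribute at most $C\tau^{p+1-k}\|\nabla g\|_\mu$ to the class $\tau$. This is summable for $k\le p$. Taking for $\Psi_\tau$ the contribution of the class at order $p$ proves (ii). □

### 3.2 Hermite approximation in the flow coordinates

By (3.1), $v_\theta(y)$ is continuous in $(\theta,y)$. It is uniformly Lipschitz in $y$, so its flow $h$ from angle $0$ to angle $\pi/2$ sends $\mu$ to $\gamma$. Set $T=h^{-1}$.

Proposition 3.1 gives $[v_\theta]_p\le C\log(2/\sigma)$, which is integrable in $\theta$. By the chain rule and Grönwall's inequality, the flow map between any two angles therefore has $[\,\cdot\,]_k\le C$ for $1\le k\le p$.

**Proposition 3.2.** *For $g\in H^1(\mu)$, $0<t\le1$ and $n\ge2p$,*
$$\|\nabla(1-\Pi_n)(P_tg\circ T)\|_\gamma^2\le C(nt)^{-p}\|\nabla g\|_\mu^2.$$

*Proof.* By density, assume $g\in C_c^\infty$. Set $u=P_tg$ and $A=t^{-p/2}\|\nabla g\|_\mu$. The aim is a decomposition
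$$D^p(u\circ T)=F_*+\sum_\tau F_\tau,\qquad\|DF_*\|_\gamma\le CA,\qquad\|D^qF_\tau\|_\gamma\le CA\tau^{1-q}\quad(q\le2),\tag{3.6}$$
where $\tau$ runs through two dyadic sequences.

Expand $D^p(u\circ T)$ by the chain rule. Terms containing neither $D^pu$ nor $D^pT$ can be differentiated once more, and are put into $F_*$. The term containing $D^pu$ splits as required by Proposition 3.1(ii).

The last term is $D^pT$ contracted with $\xi=\nabla u\circ T$, and $\|D^q\xi\|_\gamma\le CA$ for $q\le2$. Let $T_\theta$ be the flow from $\pi/2$ to $\theta$, and $T^\theta$ the flow from $\theta$ to $0$. Variation of constants gives
$$D^pT=-\int_0^{\pi/2}(DT^\theta\circ T_\theta)\sum_{\mathcal P}(D^{|\mathcal P|}v_\theta\circ T_\theta)\bigotimes_{I\in\mathcal P}D^{|I|}T_\theta\;d\theta,$$
where $\mathcal P$ runs over the partitions of the $p$ indices into at least two blocks. Terms with $|\mathcal P|<p$ again belong to $F_*$. In the remaining term, insert $D^pv_\theta=\sum_\tau\Phi_{\theta,\tau}$ and integrate over $\theta$ for each fixed $\tau$. The set $\{\theta:\sigma\le\tau\}$ has length at most $C\tau$, and (3.6) follows.

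For $F=\sum c_\alpha\mathfrak h_\alpha$ one has
$$\|D^kF\|_\gamma^2=\sum_\alpha j_\alpha(j_\alpha-1)\cdots(j_\alpha-k+1)|c_\alpha|^2,\qquad j_\alpha=\sum_i\alpha_i.$$
Hence (3.6) gives
$$\|(1-\Pi_{n-p})D^p(u\circ T)\|_\gamma\le CA\Big(n^{-1/2}+\sum_\tau\min\big(\tau,(n\tau)^{-1}\big)\Big)\le CAn^{-1/2}.$$
The same identity gives $\|\nabla(1-\Pi_n)F\|_\gamma^2\le Cn^{1-p}\|(1-\Pi_{n-p})D^pF\|_\gamma^2$. Apply this to $F=u\circ T$. □

### 3.3 Convergence of the eigenvalues

*Proof of Theorem 3.1.* For (i), divide $[0,\pi/2]$ into short intervals and use $[v_\theta]_1\le C$.

Since $h$ sends $\mu$ to $\gamma$, one has $\varphi_\alpha^h=\psi_0\,(\mathfrak h_\alpha\circ h)$. The trial functions for $L$ are thus the polynomials in $h$, and $\tilde E_0=E_0$. The min–max principle with polynomials of degree $r_k$ gives $\lambda_k\le Cr_k$.

Let $\mathcal E$ be the span of the eigenfunctions of $L$ numbered $1,\dots,k$, and let $t=1/(1+\lambda_k)$. Each $u\in\mathcal E$ equals $P_tg$ for some $g$ with $\|\nabla g\|_\mu\le3\|\nabla u\|_\mu$. Let $\tilde u$ be the projection of $u$ onto the mean-zero trial functions in the inner product $\langle\nabla\cdot,\nabla\cdot\rangle_\mu$. Proposition 3.2 and the Lipschitz bound on $h$ give
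$$\|\nabla(u-\tilde u)\|_\mu^2\le\eta\|\nabla u\|_\mu^2,\qquad\eta=C(r_k/n)^p.$$

The passage to eigenvalues is classical; see [13]. Let $u'$ be the spectral projection of $\tilde u$ onto $\mathcal E$. Then
$$\lambda_k\|\tilde u\|_\mu^2\ge\|\nabla u'\|_\mu^2\ge\frac{\langle\nabla\tilde u,\nabla u\rangle_\mu^2}{\|\nabla u\|_\mu^2}=\frac{\|\nabla\tilde u\|_\mu^4}{\|\nabla u\|_\mu^2}\ge(1-\eta)\|\nabla\tilde u\|_\mu^2.$$
For $\eta\le1/2$ the map $u\mapsto\tilde u$ is injective. The min–max principle on its range together with the constants gives $\tilde E_k-E_0\le\lambda_k/(1-\eta)$. This proves (ii).

For (iii), take $r=r_{K-1}$ and $n=jr$ with $j=\lceil C\varepsilon^{-1/p}\rceil$. Since $\binom{d+r-1}d<K$, one has $\binom{d+r}d\le(d+1)K\le K^2$. Every index of polyad number at most $jr$ is a sum of $j$ indices of polyad number at most $r$. The basis therefore has at most $K^{2j}$ elements. □

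> **Remark 3.1.** [On transferability] The flow depends only on $V$. It does not have to be changed when the truncation or the number of levels changes, in line with the observations in [3].

For convex wells, standard path-integral sampling shows that evaluating this flow has no exponential cost.

**Proposition 3.3.** *Suppose $V_1=0$, $V(0)=0$ and $\nabla V(0)=0$. Then $T(y)$ and $DT(y)$ can be computed to accuracy $\eta$ with probability $1-\eta$. The number of real operations, Gaussian samples and evaluations of $\nabla V$ is polynomial in $d$, $|y|$ and $1/\eta$.*

*Proof.* See the supplementary material. □

## 4 Affine coordinates and the curse of dimensionality

**Theorem 4.1.** *Let $V=\frac14\sum_i(x_i^2+\cos x_i)\in\mathcal V_d$. There are absolute constants $\varepsilon_0,c>0$ such that $|\Lambda|\ge2^{cd}$ whenever $h$ is affine and $\tilde E_0-E_0\le\varepsilon_0$.*

*Proof.* Write $\psi_0=\prod_ie^{-w(x_i)}$. By its Riccati equation, the odd function $w'$ is not linear and grows at most linearly.

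Let $\pi_j$ be the projection onto the closed span of the $\varphi_\alpha^h$ with $\alpha_j\ne0$. The remaining basis functions are annihilated by one operator $\partial_e+l(x)$, with $|e|=1$ and $l$ affine. Set $f=l-\sum_ie_iw'(x_i)$, so that $(\partial_e+l)\psi_0=f\psi_0$.

Under $\mu$, the function $f$ is a constant plus a sum of independent centered variables from the two-dimensional spaces $\operatorname{span}(x_i,w'(x_i))$. Hence
$$\|f\|_\mu\ge c,\qquad\|f\|_{L^4(\mu)}+\|l\|_{L^4(\mu)}+\|\partial_ef\|_\mu\le C\|f\|_\mu.$$
The function
$$F=(-\partial_e+l)(f\psi_0)=\big((2l-f)f-\partial_ef\big)\psi_0$$
lies in the range of $\pi_j$. It satisfies $\langle F,\psi_0\rangle=\|f\|_\mu^2$ and $\|F\|\le C\|f\|_\mu^2$. Thus $\|\pi_j\psi_0\|\ge c_1>0$ for every $j$.

The spectral gap does not depend on $d$. For small $\varepsilon_0$, the lowest normalized Ritz vector $\tilde\psi$ therefore satisfies $\|\tilde\psi-\psi_0\|\le c_1/2$. It follows that $\sum_j\|\pi_j\tilde\psi\|^2\ge c_1^2d/4$.

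This sum is a weighted average of the number of nonzero entries of $\alpha\in\Lambda$. So some $\alpha\in\Lambda$ has at least $c_1^2d/4$ nonzero entries. Since $\Lambda$ is downward closed, $|\Lambda|\ge2^{c_1^2d/4}$. □

## 5 A lower bound for all flows

**Theorem 5.1.** *Let $s\ge6$. For every even $m\ge C$ and every sufficiently large $d$ there is a strongly convex $V\in\mathcal V_d$ with*
$$N\big(V,\ d+1,\ c\,m^{-(s+3)}\big)>d^{m-2}.$$

A flow has infinitely many parameters, so a direct counting argument is impossible. The following observation removes the flow from the count. Let $\Theta:\mathbb R^{d+1}\to\mathbb R$ be continuous and homogeneous of degree two. For every vector $\phi$ of $d+1$ square integrable functions, a change of variables gives
$$\int\Theta\big((\phi\circ h)|\det Dh|^{1/2}\big)\,dx=\int\Theta(\phi)\,dx.\tag{5.1}$$
The proof constructs many potentials whose lowest states are distinguished by such integrals.

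### 5.1 A family of potentials

Let $R=\binom dm$, $\rho=|x|^2/d$ and $\ell=\sqrt{\log m}$. For $J\in\{\pm1\}^R$, indexed by the $m$-element subsets $I$ of $\{1,\dots,d\}$, set
$$M_J=\sqrt{m!}\;d^{(1-m)/2}\sum_IJ_I\prod_{i\in I}x_i,\qquad Q_J=\rho^{-m/2}M_J.$$
These are the Hamiltonians of the spherical $m$-spin glass [14]. The polynomial $M_J$ is harmonic, and $Q_J$ is homogeneous of degree zero. A *cut-off* of $Q_J$ is a function $\chi(\rho)Q_J$, where $\chi$ is smooth, supported in $[1/4,2]$, and bounded by $C$ together with its first $s+1$ derivatives.

**Lemma 5.1.** *Fix $m\ge4$ and let $d$ be large. For at least half of all $J$, every cut-off $F$ of $Q_J$ satisfies*
$$|F|\le C\ell d,\qquad|\nabla F|\le C\ell m\sqrt d,\qquad[\nabla F]_k\le\begin{cases}C\ell m^2,&k=1,2,\\ Cm^{(k+1)/2},&3\le k\le s.\end{cases}$$

Write $q(J,J')=J\cdot J'/R$. By Hoeffding's inequality, $q(J,J')>1/2$ holds for a fraction at most $e^{-R/8}$ of all $J'$. A greedy choice therefore gives a set $\mathcal J$ of at least $\frac12e^{R/8}$ sign vectors that satisfy Lemma 5.1 and have $q\le1/2$ pairwise.

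Fix a smooth $\chi_0$, supported in $[1/2,3/2]$ and equal to $1$ near $1$. Set $U_J=\chi_0(\rho)Q_J$ and $L_0=-\Delta+x\cdot\nabla$. Since $-\Delta Q_J=m(m+d-2)Q_J/|x|^2$,
$$L_0U_J=mU_J+\Xi_J,\qquad\Xi_J=m\chi_1(\rho)Q_J,$$
where
$$\chi_1=\Big(\frac{d+m-2}{d\rho}-1\Big)\chi_0+\frac1m\Big(2(\rho-1)\chi_0'-\frac{4\rho}d\chi_0''\Big).$$
Thus $\Xi_J/m$ is a cut-off, and $\chi_1(1)\to0$ as $d\to\infty$. Define
$$V_J=\frac{|x|^2}4+\frac\delta2L_0U_J,\qquad\delta=c_0m^{-p/2},\qquad\Gamma=\delta\ell^3m^4.$$
Since $p\ge9$, one has $\Gamma\to0$ as $m\to\infty$. For small $c_0$ and large $m$, Lemma 5.1 shows that $V_J\in\mathcal V_d$ and $D^2V_J\ge0.9^2/2$.

Lemma 2.1(i) gives $D^2W\ge0.9$. By Caffarelli's theorem [15], $\mu$ is then a $0.9^{-1/2}$-Lipschitz image of $\gamma$. As in [8], the min–max principle yields $\lambda_k\ge0.9\,r_k$. In particular,
$$\lambda_1\ge0.9,\qquad\lambda_{d+1}\ge1.8.\tag{5.2}$$

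### 5.2 Proof of Theorem 5.1

First take $m$ large, and then $d$ large. The constants in $O(\cdot)$ are independent of both. Fix $J,J'\in\mathcal J$, possibly equal. Let $\mu,W,L$ belong to $V_J$, and abbreviate $U=U_J$, $U'=U_{J'}$, $\Xi'=\Xi_{J'}$ and $q=q(J,J')$.

**Step 1: the ground state.** The density proportional to $\exp(-|x|^2/2-\delta U)$ is the ground-state density of $V_J+\delta^2|\nabla U|^2/4$. Its negative logarithm has Hessian at least $1/2$. Lemma 2.1(ii) gives the uniform bounds
$$\nabla W=x+\delta\nabla U+O(\delta^2\ell^2m^3\sqrt d),\qquad|\nabla W-x|=O(\delta\ell m\sqrt d).\tag{5.3}$$
By the Gaussian transport and logarithmic Sobolev inequalities [16], the quadratic Wasserstein distance satisfies
$$\mathcal W_2(\mu,\gamma)\le\|\nabla W-x\|_\mu=O(\delta\ell m\sqrt d).\tag{5.4}$$

Under $\gamma$, the variable $\rho$ is independent of $x/|x|$ and tends to $1$. Also $\mathbb E_\gamma Q_JQ_{J'}=dq\,(1+o(1))$. Hence each cut-off has norm $O(\sqrt d)$ in $L^2(\gamma)$, and
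$$\|\chi_1(\rho)\|_\gamma=o(1),\qquad\|\nabla\Xi'\|_\gamma=o(\sqrt d),\qquad\mathbb E_\gamma\nabla U\cdot\nabla U'=\mathbb E_\gamma UL_0U'=mdq+o(d).$$
Transfer these estimates to $\mu$ using (5.4) and the Lipschitz constants from Lemma 5.1. For every cut-off $F$ of $Q_{J'}$, this gives
$$\|F\|_\mu=O(\delta\ell^2m^2d),\qquad\|\chi_1(\rho)\|_\mu=O(\delta\ell m),\qquad\|\nabla\Xi'\|_\mu=O(\delta\ell^2m^3\sqrt d),\tag{5.5}$$
$$\mathbb E_\mu\nabla U\cdot\nabla U'=mdq+O(\Gamma d),\qquad\|\nabla U'\|_\mu^2=O(md).\tag{5.6}$$
Write $\Xi'$ as $m\chi_1(\rho)$ times a wider cut-off. The Cauchy–Schwarz inequality then gives $\mathbb E_\mu\Xi'=O(\delta\Gamma d)$. From $\mathbb E_\mu LU'=0$ and (5.3) one obtains
$$\mathbb E_\mu U'=-\delta dq+O(\delta\Gamma d).\tag{5.7}$$

**Step 2: the first excited states.** Since $L_0\nabla=\nabla(L_0-1)$, the estimates (5.3) and (5.5) give
$$L\nabla U'=(m-1)\nabla U'+O(\delta\ell^2m^3\sqrt d)\quad\text{in }L^2(\mu).\tag{5.8}$$
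The same holds for $U$. Set
$$y=x-\frac\delta{m-2}\nabla U.$$
Since $Lx=\nabla W$, one has $\|Ly-y\|_\mu=O(\delta\Gamma\sqrt d)$. Taylor's formula, (5.6) and (5.7) give
$$\mathbb E_\mu U'(y)=-b_m\delta dq+O(\delta\Gamma d),\qquad b_m=1+\frac m{m-2}\ge2.\tag{5.9}$$

Write $\|f\|_1^2=\|f\|_\mu^2+\|\nabla f\|_\mu^2$. By (5.8), $m\nabla U'=(L+1)\nabla U'+O(\sqrt d)$. Together with (5.6) this gives $\|\nabla U'\|_1=O(m\sqrt d)$. Therefore every vector field $\zeta\in H^1(\mu)$ satisfies
$$|\mathbb E_\mu\zeta\cdot\nabla U'|\le C\sqrt d\,\|\zeta\|_1.\tag{5.10}$$

**Step 3: consequences of accurate eigenvalues.** Suppose $(h,\Lambda)$ resolves $d+1$ levels of $V_J$ to accuracy $\varepsilon\le\delta^2$. Divide the trial functions by $\psi_0$ and work in the inner product of $\|\cdot\|_1$.

Let $\tilde\Pi$ be the orthogonal projection onto the first $d+1$ Ritz vectors. Let $u_k$ be the eigenfunctions with $\|u_k\|_1=1$. Set $t_k=1/(1+\lambda_k)$ and $z_k=\|\tilde\Pi u_k\|_1^2$. Then $\sum_kz_k=d+1$ and $\sum_kt_kz_k=\sum_{k\le d}(1+\tilde E_k-E_0)^{-1}$. The assumed accuracy gives
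$$\sum_{k\le d}(t_k-t_{d+1})(1-z_k)+\sum_{k>d}(t_{d+1}-t_k)z_k\le\varepsilon(d+1).$$
Let $\Pi_*$ be the spectral projection of $L$ onto $[0,3/2]$. By (5.2), the squared Hilbert–Schmidt norm of $(1-\tilde\Pi)\Pi_*$ is at most $C\varepsilon d$. The same argument with one Ritz vector gives a trial function $f_0$ with $\|f_0-1\|_1\le C\sqrt\varepsilon$.

Since $m$ is even, $\mu$ is even and $y$ is odd. As $y$ is $2$-Lipschitz, (5.2) gives $\|e\cdot y\|_1\le C$ for unit vectors $e$. Moreover, $\|(1-\Pi_*)y\|_1\le C\|Ly-y\|_\mu$. Hence the vector of trial functions $f=\tilde\Pi\Pi_*y$ satisfies
$$\|f-y\|_1\le C(\sqrt\varepsilon+\delta\Gamma)\sqrt d.\tag{5.11}$$

**Step 4: the invariants.** Set $\Theta_{J'}(t,z)=t^2U'(z/t)$, extended by zero for $t=0$. This function is homogeneous of degree two and of class $C^{1,1}$. Its second derivative in a direction $(t',z')$ is at most $C\ell m^2(d\,t'^2+|z'|^2)$ in absolute value. Expanding at $(1,y)$ and integrating gives
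$$\mathbb E_\mu\Theta_{J'}(f_0,f)=\mathbb E_\mu U'(y)+\mathbb E_\mu(f_0-1)F(y)+\mathbb E_\mu(f-y)\cdot\nabla U'(y)+O(\ell m^2\delta^2d).$$
Here $F=2U'-x\cdot\nabla U'=(2\chi_0-2\rho\chi_0')Q_{J'}$ is a cut-off.

Since $|y-x|=O(\delta\ell\sqrt d)$, one has $\|F(y)\|_\mu=O(d)$ by (5.5), and $\nabla U'(y)=\nabla U'(x)+O(\sqrt d)$. By (5.9)–(5.11),
$$\mathbb E_\mu\Theta_{J'}(f_0,f)=-b_m\delta d\,q(J,J')+O\big((\sqrt\varepsilon+\delta\Gamma)d\big).\tag{5.12}$$
Choose $\varepsilon=c_2\delta^2$ with $c_2$ small. For large $m$ the error in (5.12) is at most $\delta d/4$.

**Step 5: counting.** Suppose that every $J\in\mathcal J$ admits such a pair $(h_J,\Lambda_J)$ with $|\Lambda_J|\le N:=d^{m-2}$. Let $\mathbf c_J\in\mathbb R^{N(d+1)}$ list the coefficients of $\psi_0f_0,\dots,\psi_0f_d$ in the augmented basis. Then $|\mathbf c_J|\le C\sqrt d$.

By (5.1), the left side of (5.12) is a function $\mathcal F_{J'}(\Lambda_J,\mathbf c_J)$ that does not involve $h_J$. For $J\ne J'$, (5.12) gives
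$$\mathcal F_{J'}(\Lambda_J,\mathbf c_J)-\mathcal F_{J'}(\Lambda_{J'},\mathbf c_{J'})\ge\delta d/2.$$
On the ball of radius $C\sqrt d$, the function $\mathcal F_{J'}(\Lambda,\cdot)$ is $C\ell m^2d^{3/2}$-Lipschitz. For large $d$, two distinct elements of $\mathcal J$ with the same index set therefore have $|\mathbf c_J-\mathbf c_{J'}|>1/d$. By comparing volumes, at most $d^{2N(d+1)}$ elements share an index set.

A downward closed set is built from $\{0\}$ by repeatedly adding a unit vector to an element already present. So there are at most $(Nd+1)^N$ possible index sets. Altogether,
$$\frac18\binom dm-\log2\le N\log(Nd+1)+2N(d+1)\log d.$$
The right side is $o(d^m)$. This is a contradiction for large $d$. □

## 6 Summary and outlook

For the wells of Definition 2.1, one nonlinear change of coordinates reduces the worst-case basis size from exponential in the dimension to polynomial in the number $K>d$ of wanted levels. For $s\ge6$ the degree of that polynomial is of exact order $\varepsilon^{-1/(s+3)}$. A flow with dimension-free Lipschitz constants attains this order. Dropping the bi-Lipschitz constraint, whose restrictiveness is discussed in [1, Remark 4.3], therefore cannot improve it.

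Several questions remain open. For $s\le5$, inclusion of the classes gives only $\beta(\varepsilon)\ge c\varepsilon^{-1/9}$. Dissociative potentials, unbounded Hessians and curvilinear kinetic operators are not covered, and the constants grow rapidly with $\kappa$. The residual blocks in Theorem 3.1 are general maps. I have not bounded the size of a neural network that approximates them, nor shown that training finds one.

## Supplementary material

*Proof of Lemma 2.1(ii).* Let $dX_t=-\nabla W(X_t)\,dt+dB_t$, where $B$ has generator $\Delta$. By the Feynman–Kac formula,
$$\frac{e^{-t(\tilde H-E_0)}\psi_0}{\psi_0}(x)=\mathbb E_x\exp\Big(-\int_0^t(\tilde V-V)(X_r)\,dr\Big).$$
Solutions started at $x$ and $x'$ with the same noise satisfy $|X_r-X_r'|\le e^{-\omega r}|x-x'|$. The logarithm of the right side is therefore $M/\omega$-Lipschitz. After normalization, the left side converges to $\tilde\psi_0/\psi_0$ in $L^2(\mu)$ as $t\to\infty$, and the bound passes to the limit. □

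*Proof of Lemma 2.2.* By [7, Theorem 1.4], $\nu$ is a $\sqrt{C_P}$-Lipschitz image of a standard Gaussian. This gives the Poincaré inequality.

For $I\subset\{1,\dots,j\}$ define the Appell tensor
$$\mathcal A_I=\Big(\bigotimes_{i\in I}\nabla_{z_i}\Big)\frac{\exp\sum_i\langle z_i,F_i\rangle}{\mathbb E\exp\sum_i\langle z_i,F_i\rangle}\bigg|_{z=0}.$$
Then $\operatorname{cum}(f,F_1,\dots,F_j)=\mathbb E f\mathcal A_{\{1,\dots,j\}}$. For nonempty $I$ one has $\mathbb E\mathcal A_I=0$ and $D\mathcal A_I=\sum_{i\in I}DF_i\otimes\mathcal A_{I\setminus\{i\}}$.

Let $a_I$ be the supremum of $\|\langle\mathcal A_I,\xi\rangle\|_\nu$ over unit tensors $\xi$. Apply the Poincaré inequality. In the $i$th summand, bound $DF_i$ in operator norm and decompose $\xi$ along its $i$th slot. This gives
$$a_I\le\sqrt{C_P}\sum_{i\in I}\operatorname{Lip}(F_i)\,a_{I\setminus\{i\}},\qquad a_\emptyset=1.$$
Induction and the Cauchy–Schwarz inequality finish the proof. □

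*Proof of Lemma 5.1.* Write $M=M_J=d^{(1-m)/2}\langle\hat J,x^{\otimes m}\rangle$, where $J\mapsto\hat J$ is a linear isometry into the symmetric tensors. Let $|x|^2=d$, $e\perp x$ and $|e|\le1$. With $x_I=\prod_{i\in I}x_i$,
$$j!\sum_{|I|=j}x_I^2\le d^j,\qquad j!\sum_{|I|=j}(\partial_ex_I)^2\le|\partial_ex^{\otimes j}|^2\le jd^{j-1}.$$
For uniformly random $J$ this gives $\mathbb E|D^kM|^2\le m^kd$ and $\mathbb E|D^k\partial_eM|^2\le m^{k+1}$.

The two norms are convex in $J$, with Lipschitz constants at most $m^kd^{(1-k)/2}$ and $m^{k+1}d^{-k/2}$. By Talagrand's inequality [16], a convex $1$-Lipschitz function of independent signs exceeds its median by $t$ with probability at most $4e^{-t^2/16}$.

To make the bounds uniform, replace $e$ by $e^\perp=e-(e\cdot x)x/d$ for an arbitrary unit vector $e$. Along great circles both tensors are trigonometric polynomials of degree at most $m+1$. By Bernstein's inequality, their suprema are at most $C$ times their maxima over a net of $(Cm)^d$ pairs $(x,e)$. Take $t=C\ell\sqrt d$ and use a union bound. For at least half of all $J$, on the whole sphere and for $0\le k\le s$,
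$$|D^kM|\le C\big(m^{k/2}\sqrt d+\ell m^kd^{1-k/2}\big),\qquad|D^k\partial_{e^\perp}M|\le C\big(m^{(k+1)/2}+\ell m^{k+1}d^{(1-k)/2}\big).$$
By homogeneity these bounds hold for $1/4\le\rho\le2$ with an extra factor $C\rho^{m/2}$, where $e^\perp$ is the component of $e$ orthogonal to $x$.

Now $F=\hat\chi M$ with $\hat\chi=\chi(\rho)\rho^{-m/2}$. One has $|\nabla\rho|+|D^2\rho|\le C/\sqrt d$ and $|D\partial_e\rho|\le C/d$. For large $d$ and $j=1,2$, it follows that
$$\rho^{m/2}|D^j\hat\chi|\le Cm/\sqrt d,\qquad\rho^{m/2}|D^j\partial_e\hat\chi|\le Cm^2/d.$$
For $j\ge3$ these quantities are $O_m(d^{-1})$ and $O_m(d^{-3/2})$. The bounds on $F$ and $\nabla F$ follow.

Expand $D^k\partial_eF$ by the product rule. By Euler's identity, two of the terms combine to
$$\hat\chi D^k\partial_eM+\partial_e\hat\chi\,D^kM=\hat\chi D^k\partial_{e^\perp}M+\frac{e\cdot x}{|x|^2}\rho^{-m/2}(2\rho\chi'-k\chi)D^kM.$$
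For large $d$ this is at most $C\ell m^2$ if $k=1$, and at most $Cm^{(k+1)/2}$ if $k\ge2$.

The other terms are $D^j\hat\chi\otimes D^{k-j}\partial_eM$ and $D^j\partial_e\hat\chi\otimes D^{k-j}M$ with $1\le j\le k$. They are at most $C\ell m^2$ when $j=k\le2$, and $O_m(d^{-1/2})$ otherwise. □

*Proof of Proposition 3.3.* Here "poly" denotes a polynomial bound in $d$, $|y|$ and $1/\eta$. Consider first angles with $\sigma\ge1/\mathrm{poly}$. The law of $X$ given $Y=y$ is proportional to $e^{-A}\mu$, where $A(x)=|y-ax|^2/(2\sigma^2)$.

A Gaussian trial function gives $E_0\le Cd$. Hence $\mathbb E_\mu|x|^2\le Cd$ and $\psi_0\le e^{E_0}e^\Delta\psi_0\le e^{Cd}$. Let $g=e^{-|x|^2}$. By Jensen's inequality, $\langle g,\psi_0\rangle$ and $\mathbb E_\mu e^{-A}$ are at least $e^{-\mathrm{poly}}$. The spectral gap is at least $c$ by Lemma 2.1(i). For some $t\le\mathrm{poly}$, the density proportional to $e^{-A}(e^{-tH}g)^2$ is therefore within any prescribed $1/\mathrm{poly}$ of the conditional law in total variation.

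This density is the time-zero marginal of a path measure proportional to $e^{-\mathcal S}\mathbb Q$. Here $\mathbb Q$ is Brownian motion started at time $-t$ from the density proportional to $g$, and
$$\mathcal S=\int_{-t}^tV(X_r)\,dr+A(X_0)+|X_t|^2\ge0.$$
Let $\mathcal S'$ be obtained by replacing the integral with a Riemann sum of step $\tau$, on a grid containing $0$ and $\pm t$.

By Jensen's inequality, both normalized path measures have density at most $e^{\mathrm{poly}}$ with respect to $\mathbb Q$. Gaussian tail bounds then give $\mathbb E|X_r|^2\le\mathrm{poly}$ and $\mathbb E|X_r-X_{r'}|^2\le\mathrm{poly}\cdot|r-r'|$ under both. Their symmetrized relative entropy is the difference of the two expectations of $\mathcal S'-\mathcal S$, so it is at most $\mathrm{poly}\cdot\sqrt\tau$. By Pinsker's inequality a step $\tau=1/\mathrm{poly}$ suffices.

The grid values have a smooth, strongly log-concave law with polynomial dimension and condition number. The Langevin algorithm samples such laws to inverse polynomial error in total variation with polynomially many gradient evaluations [17].

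Finally,
$$v_\theta=\frac{ay-\mathbb E_yX}\sigma,\qquad Dv_\theta=\frac a\sigma\Big(\mathrm{Id}-\frac{\operatorname{Cov}_yX}{\sigma^2}\Big).$$
The conditional law has density at most $e^{\mathrm{poly}}$ with respect to $\mu$, so its moments of fixed order are polynomially bounded. Sample averages therefore estimate both quantities, and their $\theta$-derivatives are polynomially bounded.

Since $[v_\theta]_1+[v_\theta]_2\le C$, Euler's method computes $T_\theta$ and $DT_\theta$ down to $\theta=1/\mathrm{poly}$ in polynomially many steps. The bound $\mathbb E|v_\theta(Y)|\le\mathbb E|Z|$ gives $|v_\theta(y)|\le C(|y|+\sqrt d)$, so the remaining angles can be omitted. □

## Bibliography

[1] Y. Saleh, *Spectral and active learning for enhanced and computationally scalable quantum molecular dynamics*, Dissertation, Universität Hamburg, 2023.

[2] K. Cranmer, S. Golkar, and D. Pappadopulo, "Inferring the quantum density matrix with machine learning", arXiv:1904.05903.

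[3] Y. Saleh, Á. Fernández Corral, E. Vogt, A. Iske, J. Küpper, and A. Yachmenev, "Computing excited states of molecules using normalizing flows", arXiv:2308.16468.

[4] Y. Saleh, "Convergence theory for Hermite approximations under adaptive coordinate transformations", arXiv:2604.16975.

[5] Y.-H. Kim and E. Milman, "A generalization of Caffarelli's contraction theorem via (reverse) heat flow", *Math. Ann.* **354** (2012).

[6] M. Fathi, D. Mikulincer, and Y. Shenfeld, "Transportation onto log-Lipschitz perturbations", arXiv:2305.03786.

[7] G. Brigati and F. Pedrotti, "Heat flow, log-concavity, and Lipschitz transport maps", arXiv:2404.15205.

[8] E. Milman, "Spectral estimates, contractions and hypercontractivity", *J. Spectr. Theory* **8** (2018).

[9] A. Stéphanovitch, "Smooth transport map via diffusion process", arXiv:2411.10235.

[10] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation", *J. Funct. Anal.* **22** (1976).

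[11] A. Liu and J. Li, "Clustering mixtures with almost optimal separation in polynomial time", *Proc. STOC* (2022).

[12] J.-M. Bismut, *Large deviations and the Malliavin calculus*, Birkhäuser, 1984.

[13] A. V. Knyazev and J. E. Osborn, "New a priori FEM error estimates for eigenvalues", *SIAM J. Numer. Anal.* **43** (2006).

[14] A. Crisanti and H.-J. Sommers, "The spherical p-spin interaction spin glass model: the statics", *Z. Phys. B* **87** (1992).

[15] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities", *Comm. Math. Phys.* **214** (2000).

[16] M. Ledoux, *The concentration of measure phenomenon*, American Mathematical Society, 2001.

[17] A. S. Dalalyan, "Theoretical guarantees for approximate sampling from smooth and log-concave densities", *J. R. Stat. Soc. B* **79** (2017).
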